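\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks

\title{Efficient estimation for fractional birth and fractional death processes from census data of arbitrary frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cahoy and Polito proved the joint asymptotic normality of regression estimators of the order $\nu$ and the intensity $\lambda$ of a fractional Yule process whose first $n$ birth times are known exactly. We drop the requirement of exact times and obtain optimal estimators. The population is only counted at the multiples of a mesh $\delta\in[0,1]$, which may depend on $n$ in any way; $\delta=0$ stands for exact times. For $0<\nu<1$, we prove for the fractional Yule, linear death and sublinear death processes that the maximum likelihood estimator is asymptotically normal, with convergence of all moments, and locally asymptotically minimax. Counting loses no efficiency if and only if $n\delta^\nu\to0$, and the asymptotic variance is then less than one fifth of that of the regression estimator. When $n\delta^\nu\to\infty$, the effective sample size is of exact order $\delta^{-\nu}\ln(n\delta^\nu)$. The same confidence intervals are valid in all regimes. For a fixed mesh we also give closed-form estimators with the optimal rate.
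\end{abstract}

\section{Introduction}

Fractional versions of the Yule process \citep{ucs08,op10} and of the linear and sublinear death processes \citep{ops10} describe populations that change in bursts separated by long quiet spells. In each of them the inter-event times $T_1,\dots,T_n$ are independent, with
\begin{equation}\label{model}
\Pr\{T_i>t\}=E_{\nu,1}(-\lambda r_it^\nu),\qquad E_{\nu,1}(x)=\sum_{j\ge0}\frac{x^j}{\Gamma(\nu j+1)}
\end{equation}
\citep{cp12,cp14}. Here $r_i=i$ for the Yule and the sublinear death processes, and $r_i=n+1-i$ for the linear death process with $n$ initial individuals. We write $\lambda$ for both birth and death intensities.

\citet{cp14} estimated $(\nu,\lambda)$ by regressing $\ln T_i$ on $\ln r_i$. Their main result, Theorem 3.1 of that paper, is the joint asymptotic normality of these least squares (LS) estimators. They also proposed a residual-based estimator of $\nu$, following \citet{cuw10}, and they named likelihood methods as a topic for further work. The regression method was carried over to fractional queues by \citet{cpp15}. For identically distributed Mittag-Leffler times, \citet{hns21} used maximum likelihood, and \citet{mf25} proved the asymptotic normality of a quantile-based estimator and compared it with maximum likelihood by simulation.

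All these methods need the individual $T_i$. This is a severe demand for a growing population, since the $i$th inter-birth time is of order $i^{-1/\nu}$. A clock of finite resolution soon records most inter-birth times as zero, and their logarithms are then undefined. Discretely recorded inverse stable subordinators have been fitted through their constant periods \citep[see][and the references there]{kk20}, and \citet{dh11} studied efficiency at all sampling frequencies for a compound Poisson process. We know of no earlier limit theorem or lower bound for the birth and death processes above when they are only counted at discrete times.

This article treats counts taken at times $\delta,2\delta,\dots$ up to the $n$th event, with no relation imposed between $\delta$ and $n$. Exact observation is included as $\delta=0$. The main result, Theorem \ref{main}, determines the order of the Fisher information and shows that the maximum likelihood estimator (MLE) is jointly asymptotically normal and efficient. Thus for $0<\nu<1$ it weakens the hypothesis of the Cahoy--Polito theorem and strengthens its conclusion. Their theorem also allows $\nu=1$, which we do not treat. Table \ref{tab} lists the consequences for the three processes.

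\begin{table}[ht]
\centering
\caption{Optimal mean squared errors for $0\le\delta\le1$, all attained by the MLE. The constant $v_{ml}$ is given in \eqref{vml}. It is less than one fifth of its LS counterpart.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c||c|c|}
\hline
mesh & $\nu$ & $\ln\lambda$\\ \hline\hline
$n\delta^\nu\to0$ & $\sim v_{ml}/n$ & $\sim v_{ml}\ln^2n/(\nu^2n)$\\
$n\delta^\nu\asymp1$ & $\asymp1/n$, with a larger constant & $\asymp\ln^2n/n$\\
$n\delta^\nu\to\infty$ & $\asymp\delta^\nu/\ln(n\delta^\nu)$ & $\asymp(1+\ln^2\delta)\,\delta^\nu/\ln(n\delta^\nu)$\\
$\delta>0$ fixed & $\asymp1/\ln n$ & $\asymp1/\ln n$\\ \hline
\end{tabular}
\end{table}

The counts form a hidden Markov model whose hidden state is the position of an event between two censuses. Several of our tools are borrowed. Derivatives of the log-likelihood are written as conditional cumulants, as in \citet{lou82} and \citet{brr02}. Normality is deduced from the stability of the observed information, as in \citet{swe80}. The MLE is localized by the method of \citet{ih81}. The standard hidden Markov theory \citep{brr98} does not apply, because our model is a non-stationary triangular array, its transition densities are neither bounded nor bounded away from zero, and the information may be as small as $\ln n$. We handle this by adding to the data just enough to make the likelihood explicit without changing the order of the information. We also use the fact that the hidden chain forgets its past at every empty census interval.

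Section 2 derives the required properties of the counted processes. Section 3 contains the main theorem, the confidence intervals and the results for the three processes. Section 4 compares the MLE with the regression estimators, and Section 5 lists what remains open.

\section{Properties of the processes under census sampling}

\subsection{Notation and assumptions}

We consider \eqref{model} with known numbers $r_i>0$, which may depend on $n$. The parameter $\theta=(\nu,\ln\lambda)$ ranges over $\Theta=[\nu_-,\nu_+]\times[\ln\lambda_-,\ln\lambda_+]$, where $0<\nu_-<\nu_+<1$ and $0<\lambda_-<\lambda_+<\infty$. For $\delta=\delta_n>0$ put $S_0=0$ and
\[
X_i=T_i/\delta,\qquad S_i=X_1+\dots+X_i,\qquad Y_i=\lfloor S_i\rfloor-\lfloor S_{i-1}\rfloor,\qquad U_i=S_i-\lfloor S_i\rfloor .
\]
Knowing how many of the first $n$ events have occurred by each time $k\delta$ is almost surely the same as knowing $Y=(Y_1,\dots,Y_n)$. The \emph{phases} $U_i$ are hidden, and $X_i=Y_i+U_i-U_{i-1}$. Let $f_i$ be the density of $X_i$, equal to zero on $(-\infty,0]$. The likelihood is
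\begin{equation}\label{lik}
L(\theta)=\int_{[0,1)^n}\prod_{i=1}^nf_i(Y_i+u_i-u_{i-1})\,du_1\cdots du_n,\qquad u_0=0 .
\end{equation}
For $\delta=0$ we set $X_i=Y_i=T_i$ and $L=\prod_i f_i(T_i)$. In both cases $\ell=\ln L$, and $I=\E\,\nabla\ell\,\nabla\ell^{\mathsf T}$ is the Fisher information. For $h\in\mathbb R^2$ define
\begin{gather*}
p_i=\min\{1,(r_i\delta^\nu)^{-1}\},\qquad x_i=\ln\max\{\delta,r_i^{-1/\nu}\},\qquad m=\sum_{i=1}^np_i,\\
w_i=w_i(h)=\bigl(h_1^2+(h_2+h_1x_i)^2\bigr)^{1/2},\qquad Q(h)=h^{\mathsf T}Qh=\sum_{i=1}^np_iw_i^2 .
\end{gather*}
The number $m$ will turn out to be the effective sample size. Let $m_*=\min_\Theta m$ and $\Lambda=\ln m_*$. We assume that, for some constant $A\ge1$ and all large $n$:
\begin{itemize}
\item[(A1)] $r_i$ is monotone in $i$, and $1/A\le r_{i+1}/r_i\le A$;
\item[(A2)] $m_*\to\infty$, and $|x_i|\le A\Lambda$ for all $i$ and all $\theta\in\Theta$.
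\end{itemize}
Section 3.2 verifies this for the three processes and every sequence $\delta_n\in[0,1]$.

Throughout, $n$ is large, $q\ge2$ is arbitrary, and $\|\cdot\|_q$ is the $L^q$ norm under $\theta$. The constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. In this section they depend only on $A$, $\Theta$ and $q$, as do the constants implied by $\asymp$. We write $D=h\cdot\nabla_\theta$.

The $\nu$-derivatives of $x_i$ and $\ln p_i$ are piecewise equal to $0$, $-x_i/\nu$ or $-x_i$, so they are $O(\Lambda)$. Hence (A2) gives
\begin{gather}
c|h|/\Lambda\le w_i\le C\Lambda|h|,\qquad \max_iw_i^2\le C\Lambda^4Q(h)/m,\qquad m\le m_*^C,\label{size}\\
w_i(h;\theta')\asymp w_i(h;\theta)\quad\text{and}\quad Q(h;\theta')\asymp Q(h;\theta)\qquad\text{if }|\theta'-\theta|\le1/\Lambda.\label{near}
\end{gather}

Call the index $i$ \emph{slow} if $p_i=1$ and \emph{fast} otherwise. By (A1) the fast indices form an interval. We split $\{1,\dots,n\}$ into consecutive \emph{blocks} $B_1,\dots,B_M$. Each slow index is a block by itself, and the fast interval is cut into blocks with $1/A\le\sum_{i\in B_b}p_i\le3$. This can be done greedily if the total fast mass is at least $1$. Otherwise a single block will do, because the fast index next to a slow one has $p_i\ge1/A$. On $B_b$ the weight $w_i$ takes a single value $w_b$, and
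\[
M\asymp m,\qquad \sum_bw_b^2\asymp Q(h).
\]
Let $V_b$ be the phase at the last index of $B_b$, with $V_0=0$, and let $\F_b$ be generated by the $X_i$ of the first $b$ blocks. The blocks are built at the parameter under which expectations are taken, and they are held fixed when we differentiate.

\subsection{Inter-event times and their sums}

We use the classical formula \citep[see][]{gm97}
\begin{equation}\label{spec}
E_{\nu,1}(-ax^\nu)=\frac{\sin\pi\nu}{\pi}\int_0^\infty e^{-xu}\,\frac{au^{\nu-1}\,du}{a^2+2au^\nu\cos\pi\nu+u^{2\nu}},\qquad a,x>0 .
\end{equation}
For $\delta>0$, the survival function of $X_i$ is \eqref{spec} with $a=a_i=\lambda r_i\delta^\nu$.

\begin{lem}\label{single}
The density $f$ with survival function \eqref{spec} is decreasing, and $xf(x)=\phi(\nu,\ln(ax^\nu))$. Here $\phi(\nu,y)\asymp e^{-|y|}$, and the partial derivatives of $\ln\phi$ of orders one to three are bounded. Consequently,
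\begin{gather}
|xf'(x)|\le Cf(x),\qquad E_{\nu,1}(-ax^\nu)\asymp\min\{1,(ax^\nu)^{-1}\},\label{tail}\\
|D^k\ln f_i(X_i)|\le Cw_i^k(1+|\ln T_i-x_i|)^k,\qquad k=1,2,3.\label{score1}
\end{gather}
\end{lem}

\begin{proof}
By \eqref{spec}, $f$ is a mixture of exponential densities. The substitution $u=t/x$ gives
\[
\phi(\nu,y)=\int_0^\infty e^{-t}\phi_0(\nu,y-\nu\ln t)\,dt,\qquad \phi_0(\nu,y)=\frac{\sin\pi\nu}{2\pi(\cosh y+\cos\pi\nu)} .
\]
We have $\phi_0\asymp e^{-|y|}$, and each partial derivative of $\phi_0$ is $O(e^{-|y|})$. The ratio $e^{-|y-\nu\ln t|}/e^{-|y|}$ lies between $e^{-\nu_+|\ln t|}$ and $e^{\nu_+|\ln t|}$. Also $e^{-t+\nu_+|\ln t|}(1+|\ln t|)^3$ is integrable, since $\nu_+<1$. This proves the claims on $\phi$, and \eqref{tail} follows. Finally, $y=\ln(\lambda r_iT_i^\nu)$ is affine in $\theta$, with $Dy=(h_2+h_1x_i)+h_1(\ln T_i-x_i)$. This gives \eqref{score1}.
\end{proof}

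For fixed $n$, the lemma bounds $f_i$ and its first three $\theta$-derivatives on $\Theta$ by a multiple of the integrable function $x^{-1}e^{-\nu_-|\ln x|/2}$. We may therefore differentiate the likelihood of any statistic of $(X_i)$ under the integral sign. The remaining lemmas of this section concern $\delta>0$.

For a set $J$ of indices put $Z_J=\sum_{i\in J}X_i$ and $p_J=\sum_{i\in J}p_i$. If $J$ is not empty, $g_J$ denotes the density of $Z_J$.

\begin{lem}\label{sums}
(i) For $0<\beta<1$ and $0<v\le1$,
\[
\E\bigl[(v-Z_J)^{-\beta};Z_J<v\bigr]\le C_\beta v^{-\beta},\qquad \E(1-U_i)^{-\beta}\le C_\beta .
\]
(ii) If $J$ is a non-empty set of fast indices, with common weight $w$, then
\[
\|D^k\ln g_J(Z_J)\|_q\le Cw^k(1+|\ln p_J|)^k,\qquad k=1,2,3 .
\]
\end{lem}

\begin{proof}
Part (i) is trivial for empty $J$ and for $i=0$. Let $e_0,e_1,\dots$ be standard exponential and let $\Phi$ be uniform on $(0,\pi)$, all independent. \citet{kan75} showed that $S=(e^{B}e_0^{\nu-1})^{1/\nu}$ has Laplace transform $e^{-s^\nu}$, where
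\[
B=\nu\ln\sin(\nu\Phi)+(1-\nu)\ln\sin((1-\nu)\Phi)-\ln\sin\Phi .
\]
Since $\E e^{-sX_i}=(1+s^\nu/a_i)^{-1}=\E e^{-s^\nu e_i/a_i}$, we may take $Z_J=(\sum_Je_i/a_i)^{1/\nu}S$. Given $\Phi$ and $(e_i)_{i\in J}$, this variable has the Fr\'echet density
\[
g(z)=\frac{\nu}{(1-\nu)z}\,e^{\eta-e^\eta},\qquad
(1-\nu)\eta=B+\ln\sum_{i\in J}\frac{e_i}{r_i}-\ln\lambda-\nu\ln(\delta z),
\]
and $\eta=\ln e_0$ at $z=Z_J$.

The density $g$ is unimodal and at most $C/z$. Splitting the expectation at $Z_J=v/2$ gives the first bound in (i). For $u\in[1/2,1)$, unimodality gives $\sum_{l\ge0}g(l+u)\le1+2\sup_{z\ge1/2}g(z)\le C$. Taking $J=\{1,\dots,i\}$, we see that $U_i$ has a bounded density on $[1/2,1)$. This gives the second bound.

For (ii), note that
\[
\partial_\nu B=\ln\frac{\sin(\nu\Phi)}{\sin((1-\nu)\Phi)}+\nu\Phi\cot(\nu\Phi)-(1-\nu)\Phi\cot((1-\nu)\Phi)
\]
extends smoothly to $[\nu_-,\nu_+]\times[0,\pi]$. Since $w^2=h_1^2+(h_2+h_1\ln\delta)^2$, we get $|D^k\eta|\le Cw^k(1+|\eta|+|\ln z|)$, and so
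\[
|D^kg/g|\le Cw^k(1+e^\eta)^k(1+|\eta|+|\ln z|)^k .
\]
For fast indices $1/a_i=p_i/\lambda$. The variable $\tau=\sum_Jp_ie_i/p_J$ satisfies $\E(\tau+\tau^{-1/2})\le1+\sqrt\pi$ by convexity. Hence $\|\ln Z_J\|_q\le C(1+|\ln p_J|)$. Since $(D^kg_J/g_J)(Z_J)=\E[(D^kg/g)(Z_J)\mid Z_J]$, the bound in (ii) holds for $D^kg_J/g_J$. By H\"older's inequality it also holds for $D^k\ln g_J$.
\end{proof}

\subsection{Derivatives of the log-likelihood}

Revealing every $X_i$ would raise the effective sample size from $m$ to $n$, so we reveal less. Call $j$ a \emph{crossing} if $Y_j\ge1$. A \emph{run} is a maximal non-empty interval of non-crossings within a block. The \emph{record} of a block consists of its set of crossings, the values $X_j$ at these crossings, and the totals $Z_J$ of its runs.

Together with $V_{b-1}$, the record of $B_b$ determines $(Y_i)_{i\in B_b}$ and $V_b$. Since $S_i$ is increasing, whether a given set is the set of crossings can be decided from $V_{b-1}$ and the corresponding $X_j$ and $Z_J$. Given $\F_{b-1}$, the record therefore has the density
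\[
L_b=\prod_{\text{crossings }j}f_j(X_j)\prod_{\text{runs }J}g_J(Z_J)
\]
with respect to a measure that depends on $V_{b-1}$ but not on $\theta$. Put $\xi_b^{(k)}=D^k\ln L_b$.

\begin{lem}\label{block}
We have $\E[\xi_b^{(1)}\mid\F_{b-1}]=0$, and $\|\xi_b^{(k)}\|_q\le Cw_b^k$ for $k=1,2,3$.
\end{lem}

\begin{proof}
The first claim holds because $L_b$ is a conditional density. For a slow block $\{i\}$ we have $L_b=f_i(X_i)$. In that case $\ln T_i-x_i=\nu^{-1}\ln(r_iT_i^\nu)$ has bounded moments by Lemma \ref{single}, and \eqref{score1} applies.

Now let $\{i_0+1,\dots,i_1\}$ be a fast block, and normalize $w_b=1$. Put $\beta=(1+\nu_+)/2$, $p[i,j]=p_i+\dots+p_j$ and $\omega(t)=(\ln(9/t))^{kq}$. The function $\omega$ is decreasing and integrable on $(0,3]$. Hence, for $i_0\le i<i_1$,
\begin{equation}\label{riem}
\sum_{j=i+1}^{i_1}p_j\,\omega(p[i+1,j])\le C,\qquad \sum_{j=i_0+1}^{i_1}p_j\,\omega(p[j,i_1])\le C .
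\end{equation}
By (A1), adding an adjacent index of the block to a non-empty interval $J$ changes $\omega(p_J)$ by a bounded factor.

Call $i\in\{i_0,\dots,i_1-1\}$ a \emph{start} if $i=i_0$ or $i$ is a crossing. For a start $i$, let $\chi_i$ be the contribution to $\xi_b^{(k)}$ of the indices after $i$, up to and including the next crossing in the block, or up to $i_1$ if there is none. Thus $\xi_b^{(k)}=\sum_{\text{starts}}\chi_i$.

Condition on $X_1,\dots,X_i$ and put $v=1-U_i$. The next crossing is $j$ exactly when $Z_J<v\le Z_J+X_j$, where $J=\{i+1,\dots,j-1\}$. As $f_j(x)\le Cp_jx^{-1-\nu}$, we have
\[
\E\bigl[(1+|\ln X_j|)^{kq};X_j\ge u\bigr]\le Cp_ju^{-\beta},\qquad 0<u\le1 .
\]
Put $G_J=D^k\ln g_J(Z_J)$, with $G_\emptyset=0$. By \eqref{score1} and Lemma \ref{sums}(ii), on the event that $i$ is a start,
\begin{align}
\E\bigl[|\chi_i|^q\mid X_1,\dots,X_i\bigr]
&\le C\omega(p[i+1,i_1])+C\sum_{j=i+1}^{i_1}p_j\,\E\bigl[(1+|G_J|)^q(v-Z_J)^{-\beta};Z_J<v\bigr]\notag\\
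&\le C\omega(p[i+1,i_1])+Cv^{-\beta}.\label{chi}
\end{align}
The last step uses H\"older's inequality, with an exponent $s\in(1,1/\beta)$ on the factor $(v-Z_J)^{-\beta}$, then both parts of Lemma \ref{sums}, and then \eqref{riem}.

For $i=i_0$, the right side of \eqref{chi} has bounded mean by Lemma \ref{sums}(i). For $i>i_0$, the same lemma gives $\Pr\{Y_i\ge1\}\le Cp_i\E(1-U_{i-1})^{-\beta}\le Cp_i$. On the event $\{Y_i\ge1\}$, the phase $U_i$ has the decreasing subdensity $u\mapsto\E\sum_{l\ge1}f_i(l+u-U_{i-1})$. Therefore $\E[(1-U_i)^{-\beta};Y_i\ge1]\le\Pr\{Y_i\ge1\}/(1-\beta)$. With \eqref{riem} we conclude that, for every $q$,
\[
\E\sum_{\text{starts}}|\chi_i|^q\le C .
\]

It remains to bound the number $R$ of starts. Replacing each $X_i\ge1$ by $1$ plus its fractional part changes neither the phases nor the crossings. Hence $R\le2+2\sum_{B_b}\min\{X_i,1\}$. The summands are independent, lie in $[0,1]$ and have means at most $Cp_i$, so $\E e^R\le C$. The lemma now follows from $|\xi_b^{(k)}|^q\le R^q(\sum|\chi_i|^{2q})^{1/2}$ and the Cauchy--Schwarz inequality.
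\end{proof}

\begin{lem}\label{forget}
Let $b\le b'$.

(i) Given $\F_b$, the law of $V_{b'}$ is within total variation distance $\rho^{b'-b}$ of the uniform law.

(ii) Let $\G=\sigma(Y)$, or $\G=\sigma(Y,V_{b''})$ with $b''>b'$. Given $\G$, the phases form a Markov chain. Its laws at $V_{b'}$, started from any two values of $V_b$, differ in total variation by at most a $Y$-measurable variable $\kappa_{b,b'}\in[0,1]$ with $\E\kappa_{b,b'}\le\rho^{b'-b}$.
\end{lem}

\begin{proof}
The phases are a random walk modulo $1$, so every step preserves the uniform law. The $i$th step has density $\sum_{l\ge0}f_i(l+u)\ge\Pr\{X_i\ge1\}\ge cp_i$. It thus contracts total variation by the factor $1-cp_i$, which proves (i).

By the product form of \eqref{lik}, the phases remain Markov given $\G$. Up to the end of $B_{b'}$, the transition from $U_{i-1}=u$ has a density in $u'$ proportional to $f_i(Y_i+u'-u)$ times a function free of $u$. Suppose that $Y_i\ge2$. The argument of $f_i$ then varies by a factor of at most $3$, so by \eqref{tail} $f_i$ varies by a bounded factor. Such a transition contracts total variation by a factor $1-c$. We may therefore take $\kappa_{b,b'}=(1-c)^N$, where $N$ counts the $i\in B_{b+1}\cup\dots\cup B_{b'}$ with $Y_i\ge2$. The events $\{X_i\ge2\}$ are independent, have probabilities at least $cp_i$, and imply $Y_i\ge2$. This bounds $\E\kappa_{b,b'}$.
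\end{proof}

We recall the inequality of \citet{ibr62}. If $|\Pr(E'\mid E)-\Pr(E')|\le\kappa$ for all non-null $E\in\sigma(F)$ and all $E'\in\sigma(G)$, then
\begin{equation}\label{ibr}
|\Cov(F,G)|\le2\kappa^{1/2}\|F\|_2\|G\|_2 .
\end{equation}
By Lemma \ref{forget}(ii), this applies conditionally on $\G$ with $\kappa=\kappa_{b,b'}$, whenever $F$ depends on the phases up to $V_b$ and $G$ on those from $V_{b'}$ onwards.

\begin{thm}\label{deriv}
Let $\delta\ge0$. Uniformly over $\theta\in\Theta$ and $h$ with $Q(h)\le1$,
\[
\|D\ell\|_q\le C,\qquad \E|D^2\ell+h^{\mathsf T}Ih|\to0,\qquad \|D^3\ell\|_q\le C\Lambda^2m^{-1/2}\to0 .
\]
\end{thm}

\begin{proof}
Put $\Xi_k=\sum_b\xi_b^{(k)}$ and $\bar w=\max_bw_b$. By \eqref{size}, $\bar w\le C\Lambda^2m^{-1/2}$. If $\delta=0$, then $D^k\ell$ is a sum of independent terms with $L^q$ norms at most $Cw_i^k$, centered when $k=1$, and the claims follow at once.

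Let $\delta>0$, and let the subscript $Y$ denote conditioning on $Y$. Since $Y$ is a function of the records, $D^kL/L=\E_Y[D^k(\prod L_b)/\prod L_b]$. Equivalently,
\begin{gather*}
D\ell=\E_Y\Xi_1,\qquad D^2\ell=\E_Y\Xi_2+\Var_Y\Xi_1,\\
D^3\ell=\E_Y\Xi_3+3\Cov_Y(\Xi_1,\Xi_2)+\E_Y(\Xi_1-\E_Y\Xi_1)^3 .
\end{gather*}
Burkholder's inequality gives $\|\sum\xi_b\|_q^2\le C\sum\|\xi_b\|_q^2$ for martingale differences. With Lemma \ref{block}, this proves the first claim.

Given $Y$, the variable $\xi_b^{(k)}$ depends only on the phases from $V_{b-1}$ to $V_b$. So \eqref{ibr}, Lemma \ref{block} and H\"older's inequality yield
\begin{equation}\label{cov}
\|\Cov_Y(\xi_b^{(j)},\xi_{b'}^{(k)})\|_q\le C\rho^{|b-b'|}w_b^jw_{b'}^k .
\end{equation}
For $b\le b'\le b''$, the conditional joint third central moment of $\xi_b^{(1)},\xi_{b'}^{(1)},\xi_{b''}^{(1)}$ can be written as a covariance across the larger of the two gaps. Its norm is therefore at most $C\rho^{b''-b}w_bw_{b'}w_{b''}$. Summing gives $\|D^3\ell\|_q\le C\sum w_b^3\le C\bar w$, which is the third claim.

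For the second claim fix an integer $K\ge2$. Let $\G_b=\sigma(Y,V_{b-K},V_{b+2K})$ and $\G_b'=\sigma(Y,V_{b+2K})$. Here and below, variables whose block index is outside $[1,M]$ are omitted. Let $F$ be a function of $Y$ and of the phases from $V_{b-1}$ to $V_{b+K}$, and put $G=\E[F\mid\G_b]-\E[F\mid\G_b']$. Given $\G_b'$, the variance of $G$ equals its covariance with $F$. Hence \eqref{ibr} gives
\[
\E[G^2\mid\G_b']\le4\kappa_{b-K,b-1}\,\E[F^2\mid\G_b'] .
\]
The same argument, given $Y$ and with $\kappa_{b+K,b+2K}$, bounds $\E[F\mid\G_b']-\E_YF$. Therefore
\begin{equation}\label{window}
\|\E[F\mid\G_b]-\E_YF\|_2\le C\rho^K\|F\|_4 .
\end{equation}
Define
\[
H_b=\E[\xi_b^{(2)}\mid\G_b]+\Var(\xi_b^{(1)}\mid\G_b)+2\sum_{b'=b+1}^{b+K}\Cov(\xi_b^{(1)},\xi_{b'}^{(1)}\mid\G_b).
\]
We use \eqref{cov} for the pairs of blocks more than $K$ apart, and \eqref{window} for the remaining variables and their products. This gives $\|D^2\ell-\sum_bH_b\|_1\le CK\rho^K$.

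By the Markov property, $H_b$ is a function of $V_{b-K}$, $V_{b+2K}$ and the $Y_i$ between them. Also $\|H_b\|_2\le CK\bar w^2$. Lemma \ref{forget}(i) and \eqref{ibr} now give
\[
\Var\sum_bH_b\le CK^2\bar w^4\sum_{b,b'}\rho^{(|b-b'|-3K)_+}\le CK^3\Lambda^8/m .
\]
Let $n\to\infty$ and then $K\to\infty$. Since $\E D^2\ell=-h^{\mathsf T}Ih$, the second claim follows.
\end{proof}

\subsection{Separation of parameter values}

For integers $k\ge2$ let
\[
\pi_i(k;\theta)=\int_{k-1}^kE_{\nu,1}(-a_ix^\nu)\,dx .
\]
Since $Y_i\ge k$ means $X_i\ge k-U_{i-1}$, this is the value that $\Pr\{Y_i\ge k\}$ would take if $U_{i-1}$ were uniform. Corrections of this kind are known for discretely recorded subdiffusions \citep[see][Remark 7(b)]{kk20}.

\begin{lem}\label{count}
For real numbers $d_i$ and integers $k_i\ge2$, with $\bar d_b=\max_{i\in B_b}|d_i|$,
\[
\Bigl\|\sum_id_i\bigl(\mathbf 1\{Y_i\ge k_i\}-\pi_i(k_i;\theta)\bigr)\Bigr\|_q^2\le C\sum_b\bar d_b^{\,2}.
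\]
\end{lem}

\begin{proof}
Let $\zeta_b$ be the sum over $B_b$. We have $|\zeta_b|\le\bar d_b(C+\#\{i\in B_b:X_i\ge1\})$. This count is independent of $\F_{b-1}$ and has bounded moments. Thus $\E[\zeta_b\mid\F_{b-1}]$ is a function of $V_{b-1}$ bounded by $C\bar d_b$. Its integral over $[0,1)$ is zero, because the uniform law is invariant. By Lemma \ref{forget}(i), $\|\E[\zeta_b\mid\F_{b-l}]\|_q\le C\rho^l\bar d_b$ for $0\le l\le b$. Now write
\[
\sum_b\zeta_b=\sum_b\E\zeta_b+\sum_{l\ge0}\sum_{b>l}\bigl(\E[\zeta_b\mid\F_{b-l}]-\E[\zeta_b\mid\F_{b-l-1}]\bigr).
\]
Apply the Cauchy--Schwarz inequality to the first sum and Burkholder's inequality to each inner sum.
\end{proof}

\begin{lem}\label{sep}
For every $i$ and all $\theta$ and $\theta'=\theta+h$ in $\Theta$, there is $k\ge2$ such that
\[
|\pi_i(k;\theta')-\pi_i(k;\theta)|\ge c\,p_i\min\{1,w_i(h)\}.
\]
Here $p_i$ and $w_i$ are evaluated at $\theta$.
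\end{lem}

\begin{proof}
Put $\varepsilon=\delta e^{-x_i}\in(0,1]$, $s=p_i/\lambda\le1/\lambda_-$ and $\eta=h_2+h_1x_i$. Then $w=w_i(h)$ is the length of $(\nu'-\nu,\eta)$. Since $p_i=r_i^{-1}e^{-\nu x_i}$, we have $\lambda'r_i(\delta x)^{\nu'}=e^\eta(\varepsilon x)^{\nu'}/s$. By \eqref{spec},
\begin{gather*}
\frac{\pi_i(k;\theta')}{s}=\int_0^\infty e^{-(k-1)\varepsilon u}\,\frac{1-e^{-\varepsilon u}}{\varepsilon u}\,\mu(u;\nu',\eta,s)\,du,\\
\mu(u;\nu,\eta,s)=\frac{\sin\pi\nu}{\pi}\,\frac{e^{-\eta}u^{\nu-1}}{1+2se^{-\eta}u^\nu\cos\pi\nu+s^2e^{-2\eta}u^{2\nu}} .
\end{gather*}
The formula for $\theta$ has $(\nu,0)$ in place of $(\nu',\eta)$.

Suppose that the lemma fails. Then there is a sequence of cases with $w>0$ along which
\[
\sup_{k\ge2}|\pi_i(k;\theta')-\pi_i(k;\theta)|=o(s\min\{1,w\}).
\]
For $t\ge1$ choose $k$ with $t\le(k-1)\varepsilon\le2t$. By \eqref{tail},
\[
\pi_i(k;\theta)/s\asymp t^{-\nu},\qquad \pi_i(k;\theta')/s\asymp\min\{1/s,\,e^{-\eta}t^{-\nu'}\}.
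\]
The choice $t=1$ excludes $\eta\to+\infty$ along a subsequence, and a large fixed $t$ excludes $\eta\to-\infty$.

We may thus assume that $\nu,\nu',\eta,s,\varepsilon$ and $(\nu'-\nu,\eta)/w$ all converge. The quotient $[\mu(u;\nu',\eta,s)-\mu(u;\nu,0,s)]/w$ then converges to a continuous function $H(u)$. By the mean value theorem it is dominated by $C(u^{\nu_--1}+u^{\nu_+-1})(1+|\ln u|)$. Let $\varepsilon_0=\lim\varepsilon$. Put $t_0=\varepsilon_0$ if $\varepsilon_0>0$, and $t_0=1$ otherwise. For each integer $j\ge1$ we can choose $k\ge2$ so that $(k-1)\varepsilon\to jt_0$. Hence
\[
\int_0^\infty e^{-jt_0u}\,\frac{1-e^{-\varepsilon_0u}}{\varepsilon_0u}\,H(u)\,du=0,\qquad j=1,2,\dots,
\]
where the fraction is read as $1$ if $\varepsilon_0=0$. The Weierstrass approximation theorem, in the variable $e^{-t_0u}$, gives $H\equiv0$.

However, as $u\to0$,
\[
\ln\mu=(\nu-1)\ln u+\ln\frac{\sin\pi\nu}{\pi}-\eta+o(1),\qquad
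\nabla_{\nu,\eta}\ln\mu=(\ln u+\pi\cot\pi\nu,\,-1)+o(1).
\]
The first expansion shows that $H\not\equiv0$ if $\lim w>0$. The second shows it if $\lim w=0$, in which case $H$ is a derivative of $\mu$ in a unit direction. This is a contradiction.
\end{proof}

Let $\mathcal A(\theta,\theta')=\E_\theta(L(\theta')/L(\theta))^{1/2}$ be the Hellinger affinity. It is symmetric in its arguments.

\begin{thm}\label{aff}
Let $\delta\ge0$ and $\theta,\theta+h\in\Theta$. For every $q$,
\[
\mathcal A(\theta,\theta+h)\le CQ(h)^{-q}\quad\text{if }|h|\le\frac1\Lambda,\qquad\qquad
\mathcal A(\theta,\theta+h)\le Cm_*^{-q}\quad\text{if }|h|\ge\frac1{4\Lambda}.
\]
\end{thm}

\begin{proof}
Let $\delta>0$ and $\theta'=\theta+h$. Take $k_i$ from Lemma \ref{sep}. Choose the signs of $d_i$ so that all terms of $d_*=\sum d_i(\pi_i(k_i;\theta')-\pi_i(k_i;\theta))$ are non-negative. Test $\theta$ against $\theta'$ by comparing $\sum d_i\mathbf 1\{Y_i\ge k_i\}$ with the midpoint of its two centerings. By the Cauchy--Schwarz inequality, $\mathcal A$ is at most the sum of the square roots of the two error probabilities. Lemma \ref{count} and Markov's inequality then give $\mathcal A\le C(\sigma/d_*)^q$ for every $q$. Here $\sigma^2$ is the larger of the values of $\sum\bar d_b^{\,2}$ for the blocks at $\theta$ and at $\theta'$.

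If $|h|\le1/\Lambda$, take $|d_i|=w_i$, which is bounded by \eqref{size}. Then $d_*\ge cQ(h)$, and $\sigma^2\le CQ(h)$ by \eqref{near}. If $|h|\ge1/(4\Lambda)$, we may assume by symmetry that $m(\theta)\ge m(\theta')$. Take $|d_i|=1$. Then $d_*\ge cm/\Lambda^2$ and $\sigma^2\le Cm$. Both bounds follow.

For $\delta=0$, round the event times to a positive mesh so small that all indices are slow throughout $\Theta$. This leaves $p_i$ and $x_i$ unchanged and cannot decrease the affinity.
\end{proof}

\section{Parameter estimation}

\subsection{Estimation for general rates}

\subsubsection{Point estimation}

Let $\widehat\theta=(\widehat\nu,\ln\widehat\lambda)$ be any measurable maximizer of $L$ over $\Theta$. The following is our main result. Inequalities between symmetric matrices refer to their quadratic forms.

\begin{thm}\label{main}
Assume (A1) and (A2), with $\delta_n\ge0$. The following statements hold as $n\to\infty$, uniformly for $\theta$ in compact subsets of the interior of $\Theta$.
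\begin{itemize}
\item[(a)] $cQ\le I\le CQ$.
\item[(b)] $\Delta=I^{-1/2}\nabla\ell(\theta)\stackrel d\longrightarrow N[\mathbf 0,\Id]$, and uniformly for bounded $u$,
\[
\ell(\theta+I^{-1/2}u)-\ell(\theta)=u^{\mathsf T}\Delta-|u|^2/2+o_P(1).
\]
\item[(c)] With convergence of all moments,
\[
I^{1/2}\begin{pmatrix}\widehat\nu-\nu\\ \ln\widehat\lambda-\ln\lambda\end{pmatrix}\stackrel d\longrightarrow N[\mathbf 0,\Id].
\]
\item[(d)] For any non-zero vectors $e=e_n$ and any estimators $t_n=t_n(Y)$,
\[
\lim_{R\to\infty}\liminf_{n\to\infty}\ \sup_{|I^{1/2}(\theta'-\theta)|\le R}\ \frac{\E_{\theta'}(t_n-e^{\mathsf T}\theta')^2}{e^{\mathsf T}I^{-1}e}\ge1 .
\]
Equality holds for $t_n=e^{\mathsf T}\widehat\theta$.
\end{itemize}
\end{thm}

\begin{proof}
We let $\theta$ depend arbitrarily on $n$ within a compact subset of the interior. Put
\[
\theta_u=\theta+Q^{-1/2}u,\qquad\Psi(u)=\ell(\theta_u)-\ell(\theta),\qquad\Omega=Q^{-1/2}IQ^{-1/2}.
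\]
All the laws of $Y$ are equivalent, so $\Psi$ is almost surely finite and three times continuously differentiable. By \eqref{size}, $\|Q^{-1/2}\|\le C\Lambda m^{-1/2}=o(1/\Lambda)$. By Theorem \ref{deriv}, $\Omega$ is bounded, $\nabla\Psi(0)=O_P(1)$ and $\nabla^2\Psi(0)=-\Omega+o_P(1)$.

\smallskip\noindent\emph{Step 1: the Hessian.} Fix $R$. We apply Theorem \ref{deriv} at $\theta_u$, using \eqref{near} and polarization. This gives
\[
\E_\theta\int_{|u|\le R}e^{\Psi(u)}|\nabla^3\Psi(u)|^4\,du=\int_{|u|\le R}\E_{\theta_u}|\nabla^3\Psi(u)|^4\,du\to0 .
\]
Let $r\le R$ be the largest radius such that $|\nabla^2\Psi(u)-\nabla^2\Psi(0)|\le1$ for $|u|\le r$. On this disc $\sup|\Psi|=O_P(1)$ by Taylor's formula. So the $L^4$ norm of $\nabla^3\Psi$ over the disc is $o_P(1)$. Morrey's inequality on a planar disc of radius $r$ states that $\sup|F-F(0)|\le Cr^{1/2}\|\nabla F\|_{L^4}$. Hence $\sup_{|u|\le r}|\nabla^2\Psi(u)-\nabla^2\Psi(0)|=o_P(1)$. This supremum equals $1$ when $r<R$, so $\Pr\{r=R\}\to1$. We have shown that
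\begin{equation}\label{hess}
\sup_{|u|\le R}|\nabla^2\Psi(u)+\Omega|=o_P(1).
\end{equation}
In particular, $\Psi(u)=u^{\mathsf T}\nabla\Psi(0)-u^{\mathsf T}\Omega u/2+o_P(1)$ uniformly for bounded $u$.

\smallskip\noindent\emph{Step 2: proof of (a) and (b).} Fix $u$. By Step 1 with base point $\theta_u$, and by \eqref{near}, $\Psi(u)$ is also tight under $\theta_u$. Since $\E_\theta[e^{\Psi(u)};\Psi(u)>K]=\Pr_{\theta_u}\{\Psi(u)>K\}$, the variables $e^{\Psi(u)}$ are uniformly integrable under $\theta$.

Consider any subsequence along which $\Omega\to\Omega_\infty$ and $\nabla\Psi(0)$ converges in law to some $W$. From $\E_\theta e^{\Psi(u)}=1$ we get $\E e^{u^{\mathsf T}W}=e^{u^{\mathsf T}\Omega_\infty u/2}$ for all $u$. Thus $W$ has law $N[\mathbf 0,\Omega_\infty]$. Moreover, by Theorem \ref{aff},
\[
e^{-u^{\mathsf T}\Omega_\infty u/8}=\lim\mathcal A(\theta,\theta_u)\le C|u|^{-4}.
\]
Taking $|u|$ to be a large constant shows that $\Omega_\infty\ge c\,\Id$. This proves (a), and (b) follows by a linear change of variable.

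\smallskip\noindent\emph{Step 3: localization.} On a unit square $\mathcal K$, the Sobolev inequality gives $\sup_{\mathcal K}F^4\le C\int_{\mathcal K}(F^4+|\nabla F|^4)$. We take $F=e^{\Psi/8}$. For $G\ge0$, two applications of the Cauchy--Schwarz inequality give $\E_\theta[e^{\Psi(u)/2}G]\le\mathcal A(\theta,\theta_u)^{1/2}(\E_{\theta_u}G^4)^{1/4}$. Therefore
\begin{equation}\label{sob}
\Pr\nolimits_\theta\Bigl\{\sup_{\mathcal K}\Psi\ge0\Bigr\}\le C\int_{\mathcal K}\mathcal A(\theta,\theta_u)^{1/2}\bigl(1+\E_{\theta_u}|\nabla\Psi(u)|^{16}\bigr)^{1/4}du .
\end{equation}
For $R\ge4$, cover $\{|u|\ge R,\ |\theta_u-\theta|\le1/(2\Lambda)\}$ by the unit lattice squares that meet it. These squares lie in $\{|u|\ge R/2,\ |\theta_u-\theta|\le1/\Lambda\}$. There the last factor in \eqref{sob} is bounded, by Theorem \ref{deriv} and \eqref{near}. With $\widehat u=Q^{1/2}(\widehat\theta-\theta)$, Theorem \ref{aff} gives, for every $q$,
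\[
\Pr\{|\widehat u|\ge R,\ |\widehat\theta-\theta|\le1/(2\Lambda)\}\le CR^{-q}.
\]

Next tile $\Theta$ by congruent rectangles similar to $\Theta$, with diameter between $1/(8\Lambda)$ and $1/(4\Lambda)$. The tiles that meet $\{|\theta'-\theta|\ge1/(2\Lambda)\}$ lie in $\{|\theta'-\theta|\ge1/(4\Lambda)\}$. On each of them the analogue of \eqref{sob} holds in the variable $\theta'$, with constant $C\Lambda^2$. By Theorem \ref{deriv} and \eqref{size}, $\E_{\theta'}|\nabla\ell(\theta')|^{16}\le m_*^C$. The second bound of Theorem \ref{aff} then gives, for every $q$,
\[
\Pr\{|\widehat\theta-\theta|\ge1/(2\Lambda)\}\le Cm_*^{-q}.
\]
By \eqref{size}, $|\widehat u|$ never exceeds a fixed power of $m_*$. So the last two displays show that all moments of $\widehat u$ are bounded.

\smallskip\noindent\emph{Step 4: proof of (c) and (d).} With probability tending to one, $\widehat\theta$ is an interior point. Then \eqref{hess} gives $0=\nabla\Psi(\widehat u)=\nabla\Psi(0)-\Omega\widehat u+o_P(1)$. By (a), this means that
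\begin{equation}\label{lin}
I^{1/2}(\widehat\theta-\theta)=\Delta+o_P(1).
\end{equation}
Together with Step 3, this proves (c).

The local asymptotic minimax theorem \citep{haj72,ih81} states that, under an expansion as in (b), all estimators $t_n$ of the coordinate $u_1$ satisfy $\lim_R\liminf_n\sup_{|u|\le R}\E_u(t_n-u_1)^2\ge1$. Statement (b) is invariant under rotations of $u$. We rotate so that $u_1=e^{\mathsf T}(\theta'-\theta)/(e^{\mathsf T}I^{-1}e)^{1/2}$ and obtain the inequality in (d).

Finally, let $\theta'=\theta+I^{-1/2}u_n$ with $u_n$ bounded. By \eqref{lin} and Le Cam's third lemma, $I^{1/2}(\widehat\theta-\theta')$ is asymptotically $N[\mathbf 0,\Id]$ under $\theta'$. Its moments are bounded, by Step 3 at $\theta'$, (a) and \eqref{near}. This gives the equality in (d).
\end{proof}

\subsubsection{Interval estimation}

The regime in Table \ref{tab} depends on the unknown $\nu$, but the following intervals can be computed without knowing it. Let $\widehat I=-\nabla^2\ell(\widehat\theta)$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ point of the standard normal law.

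\begin{cor}
Under (A1) and (A2), the intervals
\[
\widehat\nu\pm z_{\alpha/2}\sqrt{(\widehat I^{-1})_{11}}\qquad\text{and}\qquad
\widehat\lambda\exp\Bigl(\pm z_{\alpha/2}\sqrt{(\widehat I^{-1})_{22}}\Bigr)
\]
for $\nu$ and $\lambda$ have coverage probabilities tending to $1-\alpha$, uniformly on compact subsets of the interior of $\Theta$.
\end{cor}

\begin{proof}
By \eqref{hess}, Theorem \ref{main}(a) and $\widehat u=O_P(1)$, we have $I^{-1/2}\widehat II^{-1/2}\to\Id$ in probability. Now apply Theorem \ref{main}(c).
\end{proof}

\subsection{Estimation for the fractional Yule, linear death and sublinear death processes}

Let $r_i=i$ or $r_i=n+1-i$, and let $0\le\delta_n\le1$. Put $n_\delta=\min\{n,\delta^{-\nu}\}$. Comparison with an integral gives
\begin{equation}\label{meff}
m=\sum_{i=1}^n\min\{1,\delta^{-\nu}/i\}\asymp n_\delta\bigl(1+\ln(n/n_\delta)\bigr).
\end{equation}
Condition (A1) is clear. Also $m_*\ge\sum_{i\le n}1/i\to\infty$, and
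\[
|x_i|\le\nu_-^{-1}\ln\min\{n,\delta^{-\nu_-}\}\le\nu_-^{-1}\ln(m_*+1).
\]
So (A2) holds for every sequence of meshes.

From now on $\theta$ is a fixed interior point. Let $\I=\I(\nu)$ be the Fisher information about $(\nu,\ln a)$, at $a=1$, of one exact observation with survival function \eqref{spec}. Let $I_0$ be the information in the exact times. Rescaling $T_i$ by the constant $(\lambda r_i)^{1/\nu}$ shows that, for any rates,
\begin{equation}\label{I0}
h^{\mathsf T}I_0h=\sum_{i=1}^n(h_1,\,h_2+h_1\tilde x_i)\,\I\,(h_1,\,h_2+h_1\tilde x_i)^{\mathsf T},\qquad\tilde x_i=-\nu^{-1}\ln(\lambda r_i).
\end{equation}
In particular $\I$ is positive definite, by Theorem \ref{main}(a) with $r_i=1$ and $\delta=0$. Define $v_{ml}$ by
\begin{equation}\label{vml}
\frac1{v_{ml}}=\I_{11}-\frac{\I_{12}^2}{\I_{22}}+\frac{\I_{22}}{\nu^2}.
\end{equation}

\begin{thm}\label{three}
For each of the three processes and any meshes $\delta_n\in[0,1]$, the following hold.
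\begin{itemize}
\item[(a)] $\E(\widehat\nu-\nu)^2\asymp1/m$ and $\E(\ln\widehat\lambda-\ln\lambda)^2\asymp(1+\ln^2n_\delta)/m$, with $m$ as in \eqref{meff}.
\item[(b)] If $n\delta^\nu\to0$, then $I_0^{-1/2}II_0^{-1/2}\to\Id$, and
\[
\E(\widehat\nu-\nu)^2\sim\frac{v_{ml}}n,\qquad \E(\ln\widehat\lambda-\ln\lambda)^2\sim\frac{v_{ml}\ln^2n}{\nu^2n}.
\]
\item[(c)] If $\liminf n\delta^\nu>0$, then $\liminf n\,\E(\widehat\nu-\nu)^2>v_{ml}$.
\end{itemize}
These risks are optimal in the sense of Theorem \ref{main}(d).
\end{thm}

\begin{proof}
By Theorem \ref{main}(c), the two risks are asymptotic to $(I^{-1})_{11}$ and $(I^{-1})_{22}$.

(a) Let $\bar x$ and $s^2$ be the mean and variance of the $x_i$ under the weights $p_i/m$. Then
\[
Q(h)=m\bigl[(1+s^2)h_1^2+(h_2+h_1\bar x)^2\bigr].
\]
Put $x^*=-\nu^{-1}\ln n_\delta$. Fast indices have $x_i=x^*$, so
\[
\sum_ip_i(x_i-x^*)^2=\nu^{-2}\sum_{i\le n_\delta}\ln^2(n_\delta/i)\le2n_\delta/\nu^2\le Cm .
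\]
Thus $s$ and $\bar x-x^*$ are bounded, and
\begin{equation}\label{Qthree}
Q(h)\asymp m\bigl[h_1^2+(h_2+h_1x^*)^2\bigr].
\end{equation}
Inverting this form and using Theorem \ref{main}(a) proves (a).

(b) The empirical variance of the $\tilde x_i$ tends to $\nu^{-2}$, and their mean $\tilde x$ is asymptotic to $-\nu^{-1}\ln n$. By \eqref{I0}, in the coordinates $(h_1,h_2+h_1\tilde x)$ the form $I_0/n$ tends to $\I+\operatorname{diag}(\I_{22}/\nu^2,0)$. Hence the diagonal entries of $I_0^{-1}$ have the stated asymptotics. It remains to compare $I$ with $I_0$ when $\delta>0$. Let
\begin{equation}\label{psi}
\psi_i(x)=D\ln f_i(x)=h_1\partial_\nu\ln\phi+\bigl(h_2+h_1\ln(\delta x)\bigr)\partial_y\ln\phi ,
\end{equation}
where $\phi$ is evaluated at $(\nu,\ln(a_ix^\nu))$. Since $D\ell=\E_Y\sum\psi_i(X_i)$,
\begin{equation}\label{loss}
h^{\mathsf T}(I_0-I)h=\E\Var_Y\sum_i\psi_i(X_i).
\end{equation}
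If $n\delta^\nu\to0$, all indices are eventually slow, and $X_i\to\infty$ in probability, uniformly in $i$. Hence $\ln X_i-\ln(Y_i+1)\to0$ in probability. By Lemma \ref{single}, $|x\psi_i'(x)|\le Cw_i(1+|\ln(\delta x)-x_i|)$. So $\psi_i(X_i)/w_i$ differs by $o_P(1)$ from a function of $Y_i$. It is bounded in $L^4$, and truncating that function gives $\|\psi_i(X_i)-\E_Y\psi_i(X_i)\|_2=o(w_i)$, uniformly in $i$ and $h$. Together with \eqref{cov}, this bounds \eqref{loss} by
\[
\sum_{i,j}w_iw_j\min\{o(1),C\rho^{|i-j|}\}=o(Q(h)).
\]
Since $I\ge cQ$, (b) follows.

(c) Along a subsequence with $n\delta^\nu\to\infty$ we have $m=o(n)$, and (a) applies. So we may assume that $n\delta^\nu$ has a finite positive limit, on which the constants may now depend. Put $\tilde h=(h_1,h_2+h_1\ln\delta)$. Then $Q(h)\asymp n|\tilde h|^2$ by \eqref{Qthree}. Also $a_i\asymp a_{i+1}\asymp1$ for $n/4\le i\le3n/4$.

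In \eqref{loss}, condition also on the phases with odd index. This cannot increase the mean conditional variance, and it makes the phases with even index independent. Hence \eqref{loss} is at least
\[
\sum_{i\text{ even},\ n/4\le i\le3n/4}\E\Var\bigl(\psi_i(X_i)+\psi_{i+1}(X_{i+1})\mid Y_i,Y_{i+1},U_{i-1},U_{i+1}\bigr).
\]
Given $U_{i-1}=u$, the subdensity of $(U_i,U_{i+1})$ on $\{Y_i=Y_{i+1}=2\}$ is bounded below on the unit square. So each term is at least a constant times
\[
\min_{0\le u\le1}\int_0^1\min_{t\in\mathbb R}\int_0^1\bigl(\psi_i(2+u'-u)+\psi_{i+1}(2+u''-u')-t\bigr)^2du'\,du'' .
\]
By \eqref{psi}, this is a continuous function of $(a_i,a_{i+1},\tilde h)$, homogeneous of degree two in $\tilde h$.

If it vanishes, differentiation in $u'$ and $u''$ shows that $\psi_{i+1}$ is affine on an interval. By \eqref{spec}, $\psi_{i+1}$ is a ratio of Laplace transforms, so it is analytic on $(0,\infty)$. It is also $O(1+|\ln x|)$ and has mean zero. It must therefore vanish identically, and $\tilde h=0$ because $\I$ is positive definite.

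By compactness, each term is thus at least $c|\tilde h|^2$. Hence $I_0-I\ge cQ\ge c'I$ for some $c'>0$. It follows that $(I^{-1})_{11}\ge(1+c')(I_0^{-1})_{11}$, which proves (c).
\end{proof}

For a fixed mesh, the optimal rate can be reached without evaluating \eqref{lik}. Let $N_k=\#\{i\le n:Y_i\ge k\}$. Define
\[
\widetilde\nu=1-\log_2\frac{N_3+N_4}{N_2},\qquad
\widetilde\lambda=\frac{(2^{1-\widetilde\nu}-1)\ln n}{\Gamma(2-\widetilde\nu)\,\delta^{\widetilde\nu}N_2},
\]
with arbitrary values when these expressions are undefined.

\begin{cor}
For the three processes and a fixed $\delta\in(0,1]$, both $\widetilde\nu-\nu$ and $\widetilde\lambda-\lambda$ are $O_P((\ln n)^{-1/2})$.
\end{cor}

\begin{proof}
By \eqref{spec}, $E_{\nu,1}(-y)=1/(\Gamma(1-\nu)y)+O(y^{-2})$. Lemma \ref{count} with $d_i=1$ then gives
\[
N_k=\frac{k^{1-\nu}-(k-1)^{1-\nu}}{\lambda\delta^\nu\,\Gamma(2-\nu)}\ln n+O_P(\sqrt{\ln n}),\qquad k=2,3,4 .
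\]
The estimators are smooth functions of $(N_2,N_3,N_4)/\ln n$ near its limit. At the limit they equal $\nu$ and $\lambda$.
\end{proof}

\subsection{Some extensions}

Theorem \ref{main} also applies to the nonlinear rates $r_i=i^\beta$ and $r_i=(n+1-i)^\beta$, with $\beta>0$ known and $\delta_n\le1$. Here (A1) holds, and
\[
|x_i|\le\frac\beta{\nu_-}\ln\min\{n,\delta^{-\nu_-/\beta}\}\le\frac\beta{\nu_-}\ln(m_*+1).
\]
So (A2) reduces to $m_*\to\infty$.

\medskip\noindent\emph{Example 1}: For $0<\beta<1$ every sequence of meshes is allowed, and $m\asymp\min\{n,\delta^{-\nu}n^{1-\beta}\}$.

\medskip\noindent\emph{Example 2}: For $\beta>1$ condition (A2) holds exactly when $\delta_n\to0$, and $m\asymp\min\{n,\delta^{-\nu/\beta}\}$.

\section{Comparison with the regression estimators}

Let $\sigma^2=\pi^2(2-\nu^2)/(6\nu^2)$ be the variance of $\ln T_i$. The empirical variance of $\ln1,\dots,\ln n$ tends to $1$. Theorem 3.1 of \citet{cp14} therefore assigns to the LS estimators of $\nu$ and $\ln\lambda$ the asymptotic variances $v_{ls}/n$ and $v_{ls}\ln^2n/(\nu^2n)$. Their residual-based interval for $\nu$ uses the variance $v_{res}/n$. The two constants are
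\[
v_{ls}=\nu^4\sigma^2=\frac{\pi^2\nu^2(2-\nu^2)}6,\qquad v_{res}=\frac{\nu^2(32-20\nu^2-\nu^4)}{40}.
\]
The MLE has at least the sum of the two precisions. By Theorem \ref{three}(b), it achieves this from counts alone whenever $n\delta^\nu\to0$.

\begin{thm}
For $0<\nu<1$,
\[
\frac1{v_{ml}}\ge\frac1{v_{ls}}+\frac1{v_{res}},\qquad\text{and hence}\qquad
\frac{v_{ls}}{v_{ml}}\ge1+\frac{5\pi^2}{12}>5 .
\]
\end{thm}

\begin{proof}
Let $T$ have survival function \eqref{spec}, and put $G=\ln T+\gamma$, where $\gamma$ is Euler's constant. The representation $T=(e_1/a)^{1/\nu}S$ gives
\[
\E T^s=a^{-s/\nu}\,\frac{\Gamma(1+s/\nu)\Gamma(1-s/\nu)}{\Gamma(1-s)},\qquad|s|<\nu .
\]
So $G$ has mean $-\nu^{-1}\ln a$, variance $\sigma^2$ and fourth cumulant $\pi^4(2-\nu^4)/(15\nu^4)$. The Cram\'er--Rao inequality for $G$ gives $\I_{22}\ge1/(\nu^2\sigma^2)$, that is, $\I_{22}/\nu^2\ge1/v_{ls}$.

At $a=1$, the gradient of $\E G^2$ in $(\nu,\ln a)$ is $(-2\pi^2/(3\nu^3),0)$, and
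\[
\Var G^2=\frac{\pi^4(2-\nu^4)}{15\nu^4}+2\sigma^4=\frac{\pi^4(32-20\nu^2-\nu^4)}{90\nu^4}.
\]
The Cram\'er--Rao inequality for $G^2$ gives $(\I^{-1})_{11}\le v_{res}$, that is, $\I_{11}-\I_{12}^2/\I_{22}\ge1/v_{res}$. Adding the two bounds in \eqref{vml} proves the first inequality. The second follows from $32-20\nu^2-\nu^4\le16(2-\nu^2)$.
\end{proof}

\section{Concluding remarks}

Periodic counts suffice for asymptotically normal estimation of the fractional Yule, linear death and sublinear death processes, and maximum likelihood uses these counts optimally at every mesh $\delta\le1$. The critical mesh is $n^{-1/\nu}$. Finer censuses are asymptotically as informative as exact event times. For coarser ones, the effective sample size grows only logarithmically with the number of events.

Several questions remain. Our proofs need a compact parameter set inside $0<\nu<1$, and they say nothing about the Markov case $\nu=1$. When $n\delta^\nu\not\to0$, the efficient covariance $I^{-1}$ is estimated consistently and its order is known, but we have no closed form for its constant. The results are asymptotic. The numerical evaluation of \eqref{lik} and the small-sample behavior of the intervals have not been examined here.

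\end{document}
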